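# An Exact Moment Threshold for KNN-Based Conditional Independence Testing on Normalized Mixed Data and Consequences for Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor tests for Conditional Independence (CI) depend on the units of the variables, so data are usually normalized first. The test `mCMIkNN` of Huegle, Hagedorn, and Schlosser is evaluated with min-max normalization, but its theory concerns a fixed metric. We determine how far its consistency extends. Consider scalar $X$ and $Y$, $d$ conditioning variables, mixed distributions satisfying a bounded density ratio condition, and $k$ neighbors with $\log n\ll k\ll n$. We prove that the min-max normalized test is consistent against all alternatives with finite $q$-th moments if and only if $k=O(n^{1-(d+1)/q})$. Otherwise, there are alternatives with arbitrarily large conditional mutual information against which the power tends to zero along a subsequence, and the PC algorithm is inconsistent. For $q\le d+1$, this happens for every $k\to\infty$ with $k=o(n)$. For standardization, the critical moment drops from $d+1$ to $2(d+1)/(d+3)$. The cause is that the estimator ignores heavy-tailed variables. For polynomially growing scales, outside boundary cases, a water-filling rule identifies which ones.

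**Keywords:** Non-Parametric CI Testing · Normalization · Lower Bounds · Mixed Data

## 1 Introduction

CI tests based on k-nearest neighbors (kNN) are attractive for causal discovery (Sect. 1.1), but they need a common scale for all variables (Sect. 1.2). We determine the price of estimating that scale from the data (Sect. 1.3).

### 1.1 KNN-Based Testing in Causal Discovery

Constraint-based methods such as the PC algorithm [15] delete an edge once a CI test finds a separating set. For mixed discrete-continuous data, Huegle et al. [8] introduced `mCMIkNN`. It combines the Conditional Mutual Information (CMI) estimator of Mesner and Shalizi [11] with a local permutation scheme. Their theorems on validity, power, and causal discovery involve no moment condition and allow any $k\to\infty$ with $k/n\to0$.

### 1.2 Normalization in Practice

These theorems concern a fixed metric. Huegle et al. point out that kNN methods are sensitive to scaling, and they min-max normalize the continuous variables in their experiments [8, Sects. 5.1 and 6]. The metric then changes with the sample. The range of a heavy-tailed variable grows, so its typical values are compressed, and a neighborhood may eventually contain nearly all of them. The question is whether the neighborhoods shrink fast enough to prevent this.

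### 1.3 Contribution and Structure

Under the density conditions of Sect. 2.1, and for $\log n\ll k\ll n$, we prove the following.

- One condition on the scale factors makes the estimator and the test consistent, for any rule that rescales each column symmetrically in the observations.
- For polynomially growing scales, outside boundary cases, the estimator has an explicit limit. In mixed data, it can condition on a variable at some observations and ignore it at others.
- The min-max normalized test is consistent against all alternatives with finite $q$-th moments exactly when $k=O(n^{1-(d+1)/q})$. We also give the exact condition for standardization.
- When this condition fails, the PC algorithm is inconsistent. For min-max normalization and $q<d-1$, the type I error can also tend to one.

Sect. 2 states the problem and discusses earlier work, and Sect. 3 recalls the test. Sect. 4 develops the limit theory, Sect. 5 gives the matching lower bounds, and Sect. 6 concludes. Appendices A–C contain the remaining proofs.

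## 2 The CI Testing Problem Under Normalization

We fix the setting (Sect. 2.1) and then relate it to known impossibility results (Sect. 2.2) and to work on kNN methods (Sect. 2.3).

### 2.1 Problem Description

Let $V=(X,Y,Z_1,\dots,Z_d)$ have law $P$ on $\mathbb R^D$, where $d\ge1$ and $D=d+2$. From i.i.d. observations $v_i=(x_i,y_i,z_i)$, $i\le n$, we test $H_0:X\perp\!\!\!\perp Y\mid Z$. The marginals $P_1,\dots,P_D$ may be discrete, continuous, or mixed. With $\mu=P_1\otimes\dots\otimes P_D$, we use two conditions.

**(B1)** $P$ has a density $c\in L^p(\mu)$ for some $1<p<\infty$.

**(B2)** For some $C$ and every $j$, the conditional law of $V_j$ given all other coordinates is almost surely at most $CP_j$.

By the chain rule, (B2) gives $c\le C^{D-1}$ and hence (B1). The chain rule also shows that (B2) follows from the bounded density ratio assumption (A1) of [8], imposed on all pairs of variables and all conditioning sets. If $c$ is bounded above and away from zero, all of these conditions hold. Let $\mathcal P_q$ be the class of laws satisfying (B2) and $\mathbb E|V_j|^q<\infty$ for all $j$.

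For a set $F$ of coordinates, let $c_F$ be the density of $V_F$ with respect to $\mu_F=\bigotimes_{j\in F}P_j$, with $c_\emptyset=1$. Define
$$\iota_F=\log\frac{c_F\,c_{F\cap Z}}{c_{F\cap XZ}\,c_{F\cap YZ}}.$$
Then $\mathbb E\,\iota_F(V)$ is the CMI after deleting all variables outside $F$. For the full set of coordinates, it is $I(X;Y|Z)$.

A *scale rule* divides column $j$ by a positive number $s_j$ that is a symmetric function of that column. *Min-max normalization* uses the sample range, and *standardization* uses the sample standard deviation. A zero scale is replaced by one. Variables with finitely many values may also be left unscaled without affecting any result.

### 2.2 Fundamental Limits

For continuous $Z$, a test with uniform level has only trivial power [14]. Sutherland [17] recently showed that pointwise asymptotic level is incompatible with consistency against all alternatives, even for bounded densities. These results trade level against power. Our lower bounds assume no level guarantee, and the same test detects our alternatives when run without normalization.

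### 2.3 Related Work

**KNN Estimators and Tests:** The estimator descends from [10] and was adapted to mixed data in [5,11], with consistency statements for a fixed metric. Runge [13] combined kNN-based CMI estimation with local permutations. Berrett and Samworth [1] analyzed a kNN permutation test for unconditional independence. Gao et al. [4] showed that strong dependence requires large samples, whereas the failures below persist as $n\to\infty$. Our proofs do not use the consistency theorems of these papers or of [8].

**Scaling:** The practical importance of scaling was already noted in [10]. Popescu et al. [12] compare preprocessing methods for mixed-data CI tests empirically. They also observe that truncating the estimate at zero can be harmful.

**Varying Metrics:** The closest theory concerns regression and classification. Stone [16] allows estimated scales under regularity conditions that keep their ratios bounded in probability. Hatko [7] treats sequences of norms squeezed between two fixed norms, and Devroye [3] avoids scales by using ranks. Here the ratios may diverge. We know of no earlier necessary and sufficient moment condition for a normalized kNN estimator or test.

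## 3 Background: `mCMIkNN` on Normalized Data

We describe the estimator (Sect. 3.1) and the test (Sect. 3.2) of [8] in the original units of the data.

### 3.1 CMI Estimation

Write $k=k_{CMI}$. Let $\rho_i$ be the $k$-th smallest distance from $v_i$ to the other observations in the metric $\max_j|w_j-w'_j|/s_j$. The closed ball of this radius is a box $B_i$ centered at $v_i$, with half-widths
$$h_{ij}=\rho_is_j .$$
Let $n_{S,i}$ count the other observations whose $S$-coordinates lie in the projection of $B_i$. With the digamma function $\psi$, put
$$\xi_i=\psi(n_{XYZ,i})-\psi(n_{XZ,i})-\psi(n_{YZ,i})+\psi(n_{Z,i}),$$
$$T_n=\frac1n\sum_{i=1}^n\xi_i,\qquad \hat I_n=\max(T_n,0).$$

### 3.2 Local Permutations

Let $\tilde{\mathbf z}_i$ contain the indices $j\ne i$ within the $k_{perm}$-th nearest-neighbor distance of $z_i$ in the normalized $Z$-space. Draw independent uniform permutations $\pi^i$ of these sets, put $\pi=\pi^1\circ\dots\circ\pi^n$, and recompute the estimate from the rows $(x_{\pi(i)},y_i,z_i)$. Repeating this $M$ times gives
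$$p_n=\frac{1+\#\{m\le M:\hat I_n^{(m)}\ge\hat I_n\}}{1+M}.$$
The test rejects if $p_n\le\alpha$. We fix $\alpha\in(0,1)$ and allow any $M=M_n\ge1/\alpha-1$.

Throughout, as in (A3) and (A4) of [8], both $k$ and $k_{perm}$ tend to infinity and are $o(n)$. Where stated, we also assume

**(K)** $k/\log n\to\infty$.

## 4 Properties of the Normalized Test

We give a criterion for consistent estimation (Sect. 4.1), compute the limit beyond it (Sect. 4.2), and show that the criterion also yields power (Sect. 4.3).

### 4.1 A Criterion for Consistency

With $s_{\max}=\max_js_j$, define
$$\Lambda_n=\frac kn\prod_{j=1}^D\frac{s_{\max}}{s_j}.$$
Without normalization, $\Lambda_n=k/n$.

**Theorem 1** ***(Consistency of $\hat I_n$)*** *Assume (B1), and either (K) or min-max normalization. If $\Lambda_n\to0$ in probability, then $T_n\to I(X;Y|Z)$ in probability.*

A counting argument shows that most boxes shrink in every direction. They can become arbitrarily elongated, so the proof controls density ratios over all box shapes at once. Details are in Appendix A.

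### 4.2 Which Variables Are Ignored

Suppose that $s_j=n^{a_j+o_P(1)}$ and $k=n^{\kappa+o(1)}$ with $0\le\kappa<1$. Under min-max normalization, a Pareto or Student variable with tail index $\gamma$ has $a_j=1/\gamma$. A bounded or Gaussian variable has $a_j=0$.

For a point $w$, let $J(w)=\{j:P_j(\{w_j\})=0\}$ be its non-atomic coordinates. Define a level $\lambda(w)$ and a set $F(w)$ by
$$\sum_{j\in J(w)}(\lambda(w)-a_j)_+=1-\kappa,\qquad F(w)=\{j:a_j<\lambda(w)\},$$
with $\lambda(w)=\infty$ if $J(w)$ is empty.

**Theorem 2** ***(Water-Filling Limit of $T_n$)*** *In this setting, assume (B1), and either (K) or min-max normalization. Suppose that no marginal has a singular continuous part and that $\lambda(V)\notin\{a_1,\dots,a_D\}$ almost surely. Then*
$$T_n\to\mathbb E\,\iota_{F(V)}(V)\quad\text{in probability}.$$

The proof in Appendix A shows that the boxes shrink along $F(w)$ and expand along all other coordinates.

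For example, take a non-degenerate Gaussian copula, which satisfies (B1). Give $Z_1$ a Student marginal with $\gamma$ degrees of freedom, keep the other marginals Gaussian, and let $k=n^{o(1)}$. After min-max normalization, $\hat I_n$ converges to $I(X;Y|Z)$ if $\gamma>d+1$, and to $I(X;Y|Z_2,\dots,Z_d)$ if $\gamma<d+1$. Thus, adding irrelevant conditioning variables can make the estimator ignore a confounder.

### 4.3 Power

**Theorem 3** ***(Type II Error Control)*** *Assume (B2), (K), and $\Lambda_n\to0$ in probability. Then $\hat I^{(1)}_n\to0$ in probability. If $H_0$ is false, then $\mathbb P(p_n\le\alpha)\to1$.*

The proof uses two properties of $\pi$: it depends on the data only through $Z$, and it has few fixed points. The permuted data need not approximate $P_{X|Z}$. See Appendix B.

## 5 Matching Lower Bounds

We construct a family of mixed distributions (Sect. 5.1) and derive limits for CI testing (Sect. 5.2) and causal discovery (Sect. 5.3).

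### 5.1 A Zero-Inflated Model

Let $X$ and $Y$ each have marginal $\frac12\delta_0+\frac12\mathrm{Unif}(0,1)$. Let $Z_2,\dots,Z_d$ have uniform marginals on $(0,1)$, and let $Z_1$ have any absolutely continuous distribution function $H$.

Put $\chi(0)=-1$, $\chi(x)=1$ for $x>0$, and $\zeta=\operatorname{sign}(H(z_1)-\frac12)$. For a positive, continuous, 1-periodic function $\varphi$ with $\int_0^1\varphi=1$, define
$$c=\Big(1+\tfrac12\zeta\chi(x)\Big)\Big(1-\tfrac12\zeta\chi(y)\Big)\,\varphi\big(x+y+H(z_1)\big)^{\mathbb 1\{x>0,\,y>0\}}.\tag{1}$$
Integration gives $c_{XZ}=1+\frac12\zeta\chi(x)$, $c_{YZ}=1-\frac12\zeta\chi(y)$, and $c_Z=1$. Hence $c$ is a density with the prescribed marginals, bounded above and away from zero.

The event $A=\{X>0,Y>0\}$ has probability $3/16$. We have $\iota_{XYZ}=0$ outside $A$, and
$$I(X;Y|Z)=\tfrac3{16}\int_0^1\varphi\log\varphi,$$
which can be any positive number.

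Integrating out $Z_1$ leaves the density $1-\frac14\chi(x)\chi(y)$. So if $F$ omits only $Z_1$, then $\iota_F=\log\frac34$ on $A$. Consequently, if $F(w)$ omits only $Z_1$ on $A$ and omits nothing elsewhere, then
$$\mathbb E\,\iota_{F(V)}(V)=\tfrac3{16}\log\tfrac34<0.\tag{2}$$

**Corollary 1** ***(Zero Power for Pareto Tails)*** *Use min-max normalization with $k=n^{\kappa+o(1)}$, $0\le\kappa<1$. In (1), let $Z_1$ be Pareto with index $\gamma$, where $d<\gamma(1-\kappa)<d+1$. Then $T_n\to\frac3{16}\log\frac34$ in probability and $\mathbb P(p_n=1)\to1$.*

*Proof.* The exponent of $Z_1$ is $1/\gamma$, and all other exponents are zero. Let $m$ count the non-atomic coordinates of $w$ other than $Z_1$. Then $Z_1\notin F(w)$ exactly when $m/\gamma>1-\kappa$. This means $m=d+1$, that is, $w\in A$. Theorem 2 and (2) give the limit. Finally, $\hat I_n=0$ forces $p_n=1$. □

The conclusion does not depend on how $X$ is resampled. It would hold even with exact draws from $P_{X|Z}$.

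### 5.2 Conditional Independence Testing

The next theorem is our main result. It requires no regular growth of $k$ and includes the boundary case.

**Theorem 4** ***(Power: Exact Moment Threshold)*** *Let $d\ge1$ and $q>0$, and assume (K). Put $\beta=1/q$ for min-max normalization and $\beta=1/q-1/2$ for standardization. The following are equivalent:*

*(i) $k=O(n^{1-(d+1)\beta})$;*

*(ii) $\hat I_n\to I(X;Y|Z)$ in probability for every $P\in\mathcal P_q$;*

*(iii) $\mathbb P(p_n\le\alpha)\to1$ for every $P\in\mathcal P_q$ violating $H_0$.*

*If (i) fails, then for every $I_0>0$ there is a $P\in\mathcal P_q$ with $I(X;Y|Z)=I_0$ such that $\mathbb P(p_n=1)\to1$ along a subsequence. For min-max normalization, this last statement and the equivalence of (i) and (ii) hold without (K).*

Hence, a suitable $k$ exists for min-max normalization exactly when $q>d+1$. Finite variance is insufficient even for one conditioning variable. For standardization under (K), a suitable $k$ exists exactly when $q>2(d+1)/(d+3)$, and finite variance is always sufficient.

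Sufficiency follows from Theorems 1 and 3. For necessity, we give $Z_1$ rare large values that keep its $q$-th moment finite but produce (2) at selected sample sizes. The proof is in Appendix C.

With heavier tails, the permutation scheme ignores $Z_1$ as well.

**Theorem 5** ***(Validity: Loss of Type I Error Control)*** *Let $d\ge2$ and $0<q<d-1$. There is a $P\in\mathcal P_q$ satisfying $H_0$ such that the min-max normalized test has $\mathbb P(p_n\le\alpha)\to1$ for all parameter sequences of Sect. 3.2 satisfying (K).*

In the example of Appendix C, the p-value coincides, with probability tending to one, with that of a test that omits the confounder.

### 5.3 Causal Discovery

**Theorem 6** ***(Inconsistency of Causal Discovery)*** *In the setting of Theorem 4, suppose that (i) fails. For min-max normalization, (K) may be dropped. There is a $P\in\mathcal P_q$, Markov and faithful to a DAG on $d+2$ nodes and with $c$ bounded above and away from zero, for which the following holds. Along a subsequence, the PC algorithm with the normalized test returns the true equivalence class with probability tending to zero, for any levels $\alpha_n<1$.*

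The proof in Appendix C perturbs (1) so that it has no conditional independences while the limit (2) stays negative.

## 6 Conclusion

We determined how far the consistency of `mCMIkNN` extends to normalized data under a bounded density ratio condition. Min-max normalization requires more than $d+1$ moments, so each additional conditioning variable costs one more. Under (K), standardization requires at most two moments, and scales that stay bounded away from zero and infinity require none.

These results do not contradict the fixed-metric statements of [8]. They are asymptotic and do not cover nonlinear preprocessing such as rank transforms. Our proof of power needs (K). We prove no type I error guarantee and do not claim that the bound $d-1$ in Theorem 5 is sharp.

## Appendix A: Limits of the Estimator

For a box $B$, let $P_S(B)$ be the probability that $V_S$ lies in its projection. We use the same notation for other measures. Put
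$$\Delta(B)=\log\frac{P(B)P_Z(B)}{P_{XZ}(B)P_{YZ}(B)}.$$
In such ratios we consider only closed boxes of positive $\mu$-measure. Almost surely these include every $B_i$, because each coordinate of $v_i$ lies in the support of its marginal and $\rho_i=0$ occurs only at atoms.

A sequence of boxes centered at $w$ *resolves* $F$ if its half-widths tend to zero for $j\in F$ and to infinity for $j\notin F$.

The first lemma iterates one-dimensional maximal operators as in [9]. It does the same for the minimal operator of [2], in the spirit of [6].

**Lemma 1** ***(Density Ratios on Boxes)*** *Assume (B1), and let $S$ be a set of coordinates.*

*(a) The function $w\mapsto\sup_{B\ni w}|\log(P_S(B)/\mu_S(B))|$ has a $P$-integrable majorant.*

*(b) For $P$-almost every $w$, every $F$, and every sequence of boxes centered at $w$ that resolves $F$, we have $P_S(B)/\mu_S(B)\to c_{F\cap S}(w)>0$.*

*Proof.* Since $c_S\in L^p$, it suffices to treat the full set of coordinates. For $g\ge0$, let $M_jg(w)$ and $m_jg(w)$ be the supremum and infimum of the $P_j$-averages of $g$ in coordinate $j$. The averages run over open intervals of positive mass that have rational endpoints and contain $w_j$.

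A finite family of intervals has a subfamily with the same union and overlap at most two. Applying this on each line gives
$$\mu(M_jg>t)\le\frac2t\int g\,d\mu,\qquad \int_{\{m_jg<t\}}g\,d\mu\le2t.\tag{3}$$
By interpolation, $\mathcal M=M_D\cdots M_1$ is bounded on $L^p(\mu)$. Put $g_0=c$ and $g_j=m_jg_{j-1}$. Averaging one coordinate at a time, and approximating closed intervals from outside, yields
$$g_D(w)\le P(B)/\mu(B)\le\mathcal Mc(w)\qquad(w\in B).$$

Let $0<t<1$. If $g_D<t^{D+1}$, then either $c<t$, or $g_{j-1}\ge t^j$ and $g_j<t^{j+1}$ for some $j$. The first event has $P$-measure at most $t$. By (3), each of the others has $\mu$-measure at most $2t$. Hölder's inequality gives
$$P(g_D<t^{D+1})\le t+D\|c\|_p(2t)^{1-1/p}.$$
Likewise, $P(\mathcal Mc>1/t)\le\|c\|_p\,\mu(\mathcal Mc>1/t)^{1-1/p}=O(t^{p-1})$. These bounds prove (a).

For continuous, compactly supported $g$, the averages over boxes resolving $F$ converge to $g_F(w)$, the integral of $g$ over the coordinates outside $F$. Hence, for all such sequences,
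$$\limsup|P(B)/\mu(B)-c_F(w)|\le\mathcal M|c-g|(w)+|c-g|_F(w).$$
The right side can be made arbitrarily small in $L^p(\mu)$. Since $c_F>0$ holds $P$-almost surely, (b) follows. □

The $\mu$-factors cancel in $\Delta$. Therefore $\sup_{B\ni w}|\Delta(B)|\le\Delta^*(w)$ for some $\Delta^*\in L^1(P)$, and $\Delta(B)\to\iota_F(w)$ along boxes resolving $F$.

**Lemma 2** ***(Uniform Counts)*** *Suppose that $n$ random points in $\mathbb R^D$ split into three classes, each consisting of independent points. Let $\nu$ be the average of their laws, and let $N(B)$ count the points in $B$. Under (K),*
$$\sup_{B:\,N(B)\ge k}\big|n\nu(B)/N(B)-1\big|\to0$$
*in probability, uniformly over the laws. The supremum includes unbounded boxes.*

*Proof.* Cut each axis at the quantiles of the corresponding marginal of $\nu$. This gives at most $2n+1$ cells, each a singleton or an open interval of mass at most $1/n$. Every box lies between two boxes made of cells whose $\nu$-masses differ by at most $2D/n$.

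There are $n^{O(D)}$ boxes made of cells. For fixed $\eta\in(0,1)$, Bernstein's inequality in each class shows that each of them satisfies $|N(B)-n\nu(B)|\le\eta(n\nu(B)+k)$, except with probability $6e^{-c_\eta k}$, where $c_\eta>0$. Take a union bound, apply the two-sided approximation, and let $\eta\downarrow0$. □

**Lemma 3** ***(Reduction to Half-Widths)*** *Assume (B1), and either (K) or min-max normalization. Let $w\mapsto F(w)$ be measurable. Suppose that, in probability along some sequence of sample sizes, $h_{1j}\to0$ on $\{j\in F(v_1)\}$ and $h_{1j}\to\infty$ on its complement, for every $j$. Then $T_n\to\mathbb E\,\iota_{F(V)}(V)$ in probability along that sequence.*

*Proof.* By Lemma 1 and dominated convergence, $\mathbb E|\Delta(B_1)-\iota_{F(v_1)}(v_1)|\to0$. By symmetry and the law of large numbers, it remains to show
$$\frac1n\sum_i|\xi_i-\Delta(B_i)|\to0\quad\text{in probability}.\tag{4}$$
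Under (K), this follows from Lemma 2 and $|\psi(j)-\log j|\le1/j$, since all four counts are at least $k$.

For min-max normalization, break ties with independent uniform marks. Condition on the indices and marked values of the at most $2D$ observations that attain a columnwise extreme. This fixes all scales. The other $n'$ observations are i.i.d. with a law $P'$, obtained by conditioning the marked law on an event of probability $1-\delta$. Here $\mathbb E\delta\le2D/(n+1)$, so we may assume $\delta\le\sqrt k/n$. For every set $B$,
$$(1-\delta)P'(B)\le P(B)\le P'(B)+\delta.\tag{5}$$

Condition also on one non-extreme observation $v_i$, and fix one of the four subspaces $S$. The balls around $v_i$ are nested. By the quantile transform, their counts among the remaining points are therefore those of $n'-1$ uniform variables in the intervals $[0,P'_S(B)]$.

Represent the uniform order statistics as $\Gamma_j/\Gamma_{n'}$, where $\Gamma_j$ are partial sums of standard exponential variables. A ball with count $j\ge k'=k-2D$ has mass between $\Gamma_j/\Gamma_{n'}$ and $\Gamma_{j+1}/\Gamma_{n'}$. Hence
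$$|\log(n'P'_S(B)/j)|\le2G+1/k',\qquad G=\sup_{j\ge k'}|\log(\Gamma_j/j)|.$$
The sequence $\Gamma_j/j$ is a reversed martingale, and $\max(x,1/x)-1$ is a convex majorant of $|\log x|$. Doob's $L^2$ inequality gives $\mathbb EG=O(k^{-1/2})$.

Using (5) and restoring the at most $2D$ omitted points, we obtain
$$|\psi(n_{S,i})-\log(nP_S(B_i))|\le2G+O(k^{-1/2}).$$
So the non-extreme indices contribute $o_P(1)$ to (4). The extreme indices do too, because $|\xi_i|=O(\log n)$ and $\max_{i\le n}\Delta^*(v_i)=o(n)$ almost surely. □

*Proof of Theorem 1.* For any data set and any $L,\varepsilon>0$,
$$\frac1n\#\{i:v_i\in[-L,L]^D,\ \max_jh_{ij}>\varepsilon\}\le(2L/\varepsilon+1)^D\Lambda_n.\tag{6}$$
To see this, divide $[-L,L]^D$ into at most $(2L/\varepsilon+1)^D\prod_j(s_{\max}/s_j)$ cells with side lengths at most $\varepsilon s_j/s_{\max}$. An observation in a cell with more than $k$ points has $\rho_i\le\varepsilon/s_{\max}$. Every other cell contributes at most $k$ indices.

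Letting $n\to\infty$ and then $L\to\infty$, symmetry gives $\max_jh_{1j}\to0$ in probability. Apply Lemma 3 with the full set of coordinates. □

*Proof of Theorem 2.* Condition on $v_1=w$. Let $B^t$ be the box centered at $w$ with half-widths $n^{a_j-t}$. For almost every $w$, Lebesgue differentiation shows that its $j$-th side has mass of order $n^{-(t-a_j)_+}$ if $j\in J(w)$. Otherwise that mass is of order one. By Lemma 1(a),
$$P(B^t)\asymp n^{-\sum_{j\in J(w)}(t-a_j)_+}.$$
Thus $nP(B^t)/k$ tends to infinity for $t<\lambda(w)$ and to zero for $t>\lambda(w)$. With probability tending to one, the binomial number of other observations in $B^t$ exceeds $k$ in the first case and is below $k$ in the second.

For finite $\lambda(w)$, it follows that $\rho_1=n^{-\lambda(w)+o_P(1)}$ and $h_{1j}=n^{a_j-\lambda(w)+o_P(1)}$. For $\lambda(w)=\infty$, all half-widths tend to zero. Lemma 3 applies. □

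## Appendix B: Power

We use a version of Stone's cone argument [16]:

$(*)$ *If no cube in a family of closed cubes in $\mathbb R^m$ contains the center of another, then every point lies in at most $2^m$ of them.*

Indeed, suppose that two centers lie in the same closed orthant at a common point of their cubes. Then the cube of the farther center contains the nearer center.

*Proof of Theorem 3.*

**Step 1: Few fixed points.** Consider the indices that belong to no set $\tilde{\mathbf z}_i$. Their $k_{perm}$-neighbor cubes in the normalized $Z$-space satisfy $(*)$, and each contains at least $k_{perm}$ observations. There are therefore at most $2^dn/k_{perm}$ such indices.

For any other index $j$, take the smallest $i$ with $j\in\tilde{\mathbf z}_i$. Then $\pi(j)=j$ requires $\pi^i$ to map $\pi^{i+1}\circ\dots\circ\pi^n(j)$ to $j$. This has conditional probability at most $1/k_{perm}$. So the expected fraction of fixed points is at most $(2^d+1)/k_{perm}\to0$.

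**Step 2: Replacing counts by measures.** Condition on $(z_j)_{j\le n}$ and $\pi$. The pairs $(x_j,y_j)$ are then independent with laws $P_{XY|z_j}$. Permuted row $j$ uses only pairs $j$ and $\pi(j)$. Coloring the cycles of $\pi$ with three colors therefore splits the rows into three classes of independent points.

Let $\nu$ be the average conditional law of the rows. If $\pi(j)\ne j$, row $j$ has law $P_{X|z_{\pi(j)}}\otimes P_{Y|z_j}\otimes\delta_{z_j}$. Otherwise it has law $P_{XY|z_j}\otimes\delta_{z_j}$. By (B2),
$$\nu\le C\,\nu_{XZ}\otimes P_Y.\tag{7}$$

From now on, $B_i$, $\xi_i'$, and $T_n'$ refer to the permuted sample. Apply Lemma 2 to that sample for the $XYZ$ and $XZ$ counts, and to the original sample for the $YZ$ and $Z$ counts. Uniformly in $i$, we get $\xi_i'=U_i-W_i+o_P(1)$, where
$$U_i=\log\frac{\nu(B_i)}{\nu_{XZ}(B_i)P_Y(B_i)},\qquad W_i=\log\frac{P_{YZ}(B_i)}{P_Y(B_i)P_Z(B_i)}.$$
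Permuting leaves the scales and the empirical distribution of each column unchanged. So (6) shows that, for each $\varepsilon>0$, only an $o_P(1)$ fraction of the boxes has a half-width above $\varepsilon$.

**Step 3: The terms $W_i$.** Let $g=dP_{YZ}/d(P_Y\otimes P_Z)$. Let $\omega_\varepsilon(y,z)$ be the supremum of
$$\Big|\log\frac{P_{YZ}(B)}{P_Y(B)P_Z(B)}-\log g(y,z)\Big|$$
over boxes centered at $(y,z)$ with half-widths below $\varepsilon$. By Lemma 1, $\omega_\infty$ is integrable and $\mathbb E\omega_\varepsilon\to0$ as $\varepsilon\downarrow0$. The $o_P(1)$ fraction of larger boxes is negligible because $\omega_\infty$ is integrable. Hence $\frac1n\sum_iW_i\to\mathbb E\log g(Y,Z)$ in probability.

**Step 4: The terms $U_i$.** Fix $\eta\in(0,1/2)$. Choose a continuous, compactly supported $\tilde g\ge0$ with $\|g-\tilde g\|_{L^1(P_Y\otimes P_Z)}\le\eta^2$. Then
$$\nu\le\tilde g\cdot(\nu_{XZ}\otimes P_Y)+\tau,$$
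where $\tau$ is the sum of $|g-\tilde g|\cdot(\nu_{XZ}\otimes P_Y)$ and the part of $\nu$ due to fixed points. By Step 1 and the law of large numbers, $\tau$ has total mass at most $\eta^2+o_P(1)$.

Call $i$ exceptional if $\tau(B_i)>\eta\nu(B_i)$. Repeatedly select the largest exceptional box whose center is not yet covered. In normalized coordinates, the selected boxes are cubes satisfying $(*)$, and they cover all exceptional rows. By Lemma 2, with probability tending to one, each contains at most $2n\nu(B_i)\le2n\tau(B_i)/\eta$ rows. Thus the exceptional fraction is at most $2^{D+1}\eta+o_P(1)$.

For a non-exceptional index with a sufficiently small box, uniform continuity of $\tilde g$ gives
$$U_i\le\log(\tilde g(y_i,z_i)+\eta)-\log(1-\eta).$$
For all other indices, (7) gives $U_i\le\log C\le\log(\tilde g(y_i,z_i)+\eta)+\log(C/\eta)$. Together with Step 3,
$$T_n'\le\mathbb E\log\frac{\tilde g(Y,Z)+\eta}{g(Y,Z)}-\log(1-\eta)+2^{D+1}\eta\log\frac C\eta+o_P(1).$$
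By Jensen's inequality, the expectation is at most $\log(1+\eta+\eta^2)$. Letting $\eta\downarrow0$ proves $\hat I_n^{(1)}\to0$ in probability.

**Step 5: The p-value.** If $H_0$ is false, Theorem 1 gives $\hat I_n\to I(X;Y|Z)>0$. Hence $\epsilon_n=\mathbb P(\hat I_n^{(1)}\ge\hat I_n)\to0$. Acceptance requires at least $\lfloor\alpha(1+M)\rfloor\ge\alpha(1+M)/2$ permuted estimates to reach $\hat I_n$. By Markov's inequality, this has probability at most $2\epsilon_n/\alpha$. □

## Appendix C: Lower Bounds

*Proof of Theorem 4.*

**Sufficiency.** Under both rules, every scale is almost surely bounded away from zero for large $n$. One factor in the product defining $\Lambda_n$ equals one, so $\Lambda_n=O_P(ks_{\max}^{d+1}/n)$.

Finite $q$-th moments imply $\max_{i\le n}|v_{ij}|=o(n^{1/q})$ almost surely. For $q<2$, the Marcinkiewicz–Zygmund strong law also gives $\sum_{i\le n}v_{ij}^2=o(n^{2/q})$. So $s_{\max}=o(n^\beta)$ whenever $\beta>0$, and (i) yields $\Lambda_n\to0$. For standardization with $q\ge2$, the scales converge and $\Lambda_n=O_P(k/n)$. Theorems 1 and 3 now give (ii) and (iii).

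**Necessity: the marginal of $Z_1$.** Suppose that (i) fails, and put $r_n=(n/k_n)^{1/(d+1)}$. Then $r_n\to\infty$ and $\liminf r_n/n^\beta=0$. Starting with $n_0=1$ and $t_0=0$, choose $n_l$ recursively so that
$$n_l\ge4^ln_{l-1},\qquad r_{n_l}\ge\max\{l^{d+1},1+t_{l-1}\},\qquad b_l:=l\,r_{n_l}\le2^{-l}n_l^\beta .$$
Here $t_l=b_l$ for min-max normalization and $t_l=b_l\sqrt{n_l/l}$ for standardization.

Let $Z_1$ have the law of $U+t_L$, where $U$ is uniform on $(0,1)$ and independent of $L$. Set $\mathbb P(L=l)=l/n_l$ for $l\ge1$ and put the remaining mass at $L=0$. Under both rules,
$$\mathbb E\,t_L^q\le\sum_ll\,(b_l/n_l^\beta)^q\le\sum_ll\,2^{-lq}<\infty.$$
So model (1), with $\varphi$ chosen to give CMI $I_0$, belongs to $\mathcal P_q$.

Now let $n=n_l$ and $l\to\infty$. The probability that some observation has $L>l$ is at most $\sum_{m>l}m4^{-m}\to0$. The number of observations with $L=l$ is $l(1+o_P(1))$. With probability tending to one, the column $Z_1$ differs entrywise from $t_l\mathbb 1\{L=l\}$ by at most $1+t_{l-1}\le b_l/l$. Under either rule, therefore, $s_{Z_1}=b_l(1+o_P(1))$. All other scales converge to positive constants.

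**Necessity: the half-widths.** Condition on $v_1=w$. Every fixed neighborhood of $w$ contains more than $k$ observations with probability tending to one. Hence $\rho_1\to0$, and all half-widths other than that of $Z_1$ tend to zero.

Let $m$ count the non-atomic coordinates of $w$ other than $Z_1$, and fix $h>0$. Consider the normalized ball whose half-width along $Z_1$ is $h$. Its other half-widths are of order $1/b_l$. With probability tending to one, it lies between two deterministic boxes of $P$-mass of order $b_l^{-m}$. By construction,
$$\frac{n\,b_l^{-(d+1)}}k=l^{-(d+1)}\to0,\qquad \frac{n\,b_l^{-d}}k=\frac{r_{n_l}}{l^d}\ge l\to\infty.$$
On $A$ we have $m=d+1$, so the ball contains fewer than $k$ other observations with probability tending to one. Outside $A$ we have $m\le d$, and it contains more than $k$.

Since $h$ was arbitrary, the half-width along $Z_1$ tends to infinity on $A$ and to zero elsewhere. Lemma 3 and (2) give $T_{n_l}\to\frac3{16}\log\frac34$. Thus $\hat I_{n_l}=0$ and $p_{n_l}=1$ with probability tending to one, so (ii) and (iii) fail. For min-max normalization, neither Lemma 3 nor Theorem 1 requires (K). □

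*Proof of Theorem 5.* Choose $\gamma\in(q,d-1)$ and put $\theta(t)=\operatorname{sign}(t-\frac12)$. Let $P$ be the equal mixture of two components.

- In the *bulk*, $V$ has density $(1+\frac12\theta(z_1)\theta(x))(1+\frac12\theta(z_1)\theta(y))$ on $(0,1)^D$.
- In the *tail*, $Z_1$ is Pareto on $[1,\infty)$ with index $\gamma$, and all other coordinates equal 3.

Every coordinate identifies the component, so $H_0$ and (B2) hold, and $P\in\mathcal P_q$. The range of $Z_1$ is $R=n^{1/\gamma+o_P(1)}$. Let $K=\max(k,k_{perm})$ and $K'=\min(k,k_{perm})$. The following statements hold with probability tending to one.

**The components do not interact.** After normalization, the bulk has diameter at most $1/3$ and contains more than $K$ points. It is separated from the tail by at least $2/3$ along $Z_2$. So the neighborhoods of bulk points contain no tail points in any of the four subspaces.

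Next consider a tail point. If at least $K$ tail points have smaller $Z_1$, they are strictly closer than every bulk point. Otherwise it is among the $K+1$ smallest tail values. These lie in $[1,2]$ and hence within normalized distance $1/R<2/3$ of each other. In both cases, its neighborhoods contain only tail points.

Thus the permutations preserve the components. For tail points, the four counts agree, so $\xi_i=0$ before and after permuting.

**The bulk ignores $Z_1$.** Choose $b$ with $1/(d-1)<b<1/\gamma$. The probability that some bulk point has $K'$ others within distance $n^{-b}$ in the coordinates $Z_2,\dots,Z_d$ is at most
$$n\big(n(2n^{-b})^{d-1}\big)^{K'}\to0.$$
So all bulk radii computed without $Z_1$ are at least $n^{-b}/3>1/R$. This holds for the estimator and the permutation scheme, and for every permuted sample. Bulk differences along $Z_1$ are at most $1/R$, so deleting $Z_1$ changes no radius, neighbor set, or count.

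Let $N$ be the number of bulk observations. Every estimate is $N/n$ times the corresponding estimate for the bulk sample without $Z_1$. Hence the two p-values agree.

That reduced sample has density $1+\frac14\theta(x)\theta(y)$, which satisfies (B2) and violates CI. Its scales equal 3 minus the column minima. Given the component labels, Theorem 3 applies, because $N/n\to1/2$. The rejection probability therefore tends to one. □

*Proof of Theorem 6.* Take the density $c$ constructed for Theorem 4. For each coordinate, choose a function $\chi_j$ with values $\pm1$ and $P_j$-mean zero. Put
$$c^*=\tfrac12\prod_j\big(1+\tfrac12\chi_j\big)+\tfrac12\prod_j\big(1-\tfrac12\chi_j\big),\qquad c^t=(1-t)c+tc^*.$$
Under $c^*$, the coordinates are independent given a hidden sign. The posterior of this sign given any set of coordinates is non-degenerate. So any two of the $\chi_j$ have positive conditional covariance given any set of other coordinates, and $c^*$ has no conditional independences.

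Each CI statement for $c^t$ is an identity $c^t_{S\cup\{a,b\}}c^t_S=c^t_{S\cup\{a\}}c^t_{S\cup\{b\}}$ of degree at most two in $t$. It fails at $t=1$, so it holds for at most two values of $t$. For all but finitely many $t\in[0,1]$, the law is therefore Markov and faithful to a complete DAG.

The marginals do not depend on $t$, and $c^t$ is uniformly bounded above and away from zero. The half-width argument for Theorem 4 thus gives the same sets $F(w)$. The limit in Lemma 3 is continuous in $t$, so it is negative for small $t$. Fix such a $t$ for which faithfulness holds.

The PC algorithm can return the complete graph only if it rejects $X\perp\!\!\!\perp Y\mid Z_1,\dots,Z_d$. Along $(n_l)$, this test has p-value one with probability tending to one. □
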